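# A Quadratic Sample Law for Spiked Generalized Eigenvalue Problems with Convex and Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient methods for generalized eigenvalue problems (GEPs) with a structural prior usually need a good initial vector, and initializations have been designed one prior at a time. We give a single method that needs none. Suppose that the prior lies in a convex set with squared Gaussian width $k$ and a semidefinite description of size $M$. For every fixed $\varepsilon>0$, we solve GEPs in $\mathbb R^n$ with a bounded number of spikes in polynomial time from $O(k^2M^{\varepsilon}\log^3 n)$ samples. This covers spiked principal component analysis, Fisher's discriminant analysis, canonical correlation analysis and phase retrieval. Thus the $k$-to-$k^2$ gap of sparse PCA is essentially the largest that any such prior can have. For an arbitrary generative model and one spike, the method succeeds at the larger of $k^2$ and a threshold determined by the coherence of the model's range. A low-degree lower bound matches that threshold for every model.

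## 1 Introduction

Given a symmetric matrix $A$ and a positive definite matrix $B$ in $\mathbb R^{n\times n}$, the generalized eigenvalue problem (GEP) asks for the solutions of
$$Av_i=\lambda_iBv_i .$$
Principal component analysis (PCA), Fisher's discriminant analysis (FDA) and canonical correlation analysis (CCA) all have this form. In these applications $A$ and $B$ are seen only through $m$ observations. When $m\ll n$, one assumes that the relevant eigenvectors belong to a known set $K$, such as the sparse unit vectors or the range of a generative model.

Liu, Li and Chen [16] showed that, for a Lipschitz generative model, the constrained maximizer of the Rayleigh quotient is accurate once $m$ exceeds the latent dimension, up to logarithms. Their projected Rayleigh flow method (PRFM) reaches the same accuracy, given exact projections and an initial vector close to the answer. Finding that vector was already identified in [17] as a missing step in understanding the computational cost of generative priors.

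This step can be expensive. If $K$ lies in a tractable convex set of squared Gaussian width $k$, then convex programming solves *linear* inverse problems over $K$ to constant accuracy from $O(k)$ measurements (see [7]). For sparse *eigenvectors*, however, efficient algorithms appear to need about $k^2$ samples [5, 11]. Could another tractable prior require $k^{10}$ samples, or as many as the ambient dimension? We prove that no prior with a small semidefinite relaxation is essentially worse than sparsity.

### 1.1 Related Work

**Sparse and structured GEPs.** Convex relaxations initialize sparse PCA, sparse CCA and sparse GEPs with a sample size quadratic in the sparsity [21, 11, 20]. They exploit the coordinate structure, and some apply beyond spiked models. Wang, Lou and Pananjady [23] ask whether the algorithms and barriers of sparse PCA extend to other structures. Their initialization assumes that the prior consists of sparse vectors.

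**Generative priors.** The guarantees of [16, 17] are local. Global guarantees are known for networks with random weights [1, 8]. We assume nothing about the weights.

**Semidefinite programs and low-degree polynomials.** Hopkins et al. [12] convert sum-of-squares programs for robust planted problems into spectral tests. Size lower bounds for general semidefinite relaxations are proved in [15, 13], and Fawzi [10] uses Gaussian width to bound the size of linear ones. Overlap moments govern low-degree *detection* [14, 3, 2]. Here we use the limited expressive power of semidefinite programs to build an *estimator*.

### 1.2 Contributions

- For every prior with a semidefinite relaxation of size $M$ and squared width $k$, we recover all the spikes of a GEP with unknown $B$ from about $k^2M^\varepsilon$ samples, in polynomial time and without an initial vector (Theorem 3.1).
- For signals drawn from a generative model, the relaxation need only exist. Sampling and projection suffice to run the method (Corollary 3.2).
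- For an arbitrary generative model and one spike, we give a sample bound in terms of a coherence parameter of the range. Whenever this bound exceeds the quadratic one, it matches a low-degree lower bound up to logarithmic factors (Theorem 3.3).

### 1.3 Notation

We assume $n\ge3$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and set $\|x\|_B^2=x^\top Bx$. For tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the entrywise inner product and norm. For a tensor $T$ of order $q$, put $T[v]=\langle T,v^{\otimes q}\rangle$. The squared width of a subset $\mathcal U$ of the unit ball is
$$k(\mathcal U)=\mathbb E\sup_{x\in\mathcal U}\langle g,x\rangle^2,\qquad g\sim\mathcal N(0,I_n).$$
The positive constants $c,C$ may change between lines and depend only on the parameters $r,\Lambda$ below. Running times count arithmetic operations, with semidefinite programs and eigendecompositions treated as exact polynomial-time primitives.

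## 2 Preliminary

### 2.1 Setup and Main Assumptions

Let $K$ be a compact subset of the unit sphere. Fix known constants $r\in\mathbb N$ and $\Lambda\ge1$.

**Assumption 2.1 (spiked pair).** We have $\Lambda^{-1}I\preceq B\preceq\Lambda I$. All but $r$ generalized eigenvalues equal a known number $\lambda_0$. The others satisfy $\Lambda^{-1}\le|\lambda_i-\lambda_0|\le\Lambda$ and have $B$-orthogonal unit eigenvectors $v_1,\dots,v_r\in K$.

Put $V=\operatorname{span}(v_1,\dots,v_r)$ and $S=A-\lambda_0B$. The matrix $S$ has rank $r$ and range $BV$. Since $B$ is unknown, this range need not have any known structure.

Call a random symmetric matrix $Y=S+E$ a **$\sigma$-estimate** of $S$ if $\mathbb EE=0$ and the following hold.

- **(a)** $\mathbb E\langle X,E\rangle^2\le\sigma^2\|X\|_F^2$ for every matrix $X$.
- **(b)** $\mathbb E\sup_{x\in\mathcal U,x'\in\mathcal U'}(x^\top Ex')^2\le\sigma^2d$ whenever $\mathcal U,\mathcal U'$ lie in the unit ball, $k(\mathcal U),k(\mathcal U')\le d$, and $1\le d\le\sigma^{-2}$.

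**Assumption 2.2 (data).** The $m$ observations are independent. From any $b\ge2$ of them one can efficiently form a $(\Lambda/\sqrt b)$-estimate of $S$ and a positive semidefinite $(\Lambda/\sqrt b)$-estimate of $B$.

Condition (b) plays the role of the perturbation assumption in [16]. Appendix A verifies Assumption 2.2 for the standard models.

**Assumption 2.3 (relaxation).** The set $K$ lies in an origin-symmetric subset of the unit ball of the form
$$\mathcal C=\{\pi(X):X\in\mathcal X,\ X\succeq0,\ \operatorname{Tr}X=1\}.$$
Here $\mathcal X$ is a linear space of symmetric $M\times M$ matrices containing $I$, and $\pi:\mathcal X\to\mathbb R^n$ is linear. We write $k=k(\mathcal C)$, so that $k\ge1$.

*Remark.* Every affine image of a bounded spectrahedron has this form: restrict to the minimal face and move the analytic center to $I/M$. Examples include $\ell_1$ balls of arbitrary dictionaries, group and nuclear norm balls, flow polytopes, and bounded sum-of-squares relaxations. The class is closed under sums, intersections and linear images.

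### 2.2 Discussion on the Technical Novelty

Earlier convex initializations relax the set $\{vv^\top:v\in K\}$ by hand. We are given only a relaxation of $K$, and we proceed differently.

- A convex program turns the relaxation into a polynomial whose coefficient norm is small but whose value is large at every admissible $S$. The proof uses the pseudo-calibration construction of [4]. We control its failure of positivity by running a heat flow on a Hankel matrix.
- Such a polynomial only detects the signal. We show that one of its *partial* evaluations reveals a subspace on which ordinary PCA succeeds. The resulting correlation is about $k^{-1/2}$, which is what a linear recovery step needs at $k^2$ samples.
- At these small correlations, the residue of an inexact deflation could hide the next spike. We therefore estimate the Schur complement deflation [18] without bias.

## 3 Main Results

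Write $P_V$ for the orthogonal projector onto $V$. The following theorem is proved in Appendix B.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold, and let $D\ge1$ be an integer. If*
$$m\ge C\,D^2M^{8/D}\,k^2\log^3n,\tag{1}$$
*then an algorithm that is given $(\mathcal X,\pi)$ and runs in time $\operatorname{poly}(m,M)\,n^{O(D)}$ returns a subspace $\hat V$ such that, with probability at least $0.9$,*
$$\|P_{\hat V}-P_V\|\le C(k/m)^{1/4}.\tag{2}$$
*It also recovers, up to sign and with the same error, each $v_i$ whose eigenvalue is at distance at least $\Lambda^{-1}$ from the others.*

Taking $D=\lceil8/\varepsilon\rceil$ gives polynomial time with $O(k^2M^\varepsilon\log^3n)$ samples. Taking $D=\lceil\log M\rceil$ gives time $\operatorname{poly}(m)\,n^{O(\log M)}$ with $O(k^2\log^2M\log^3n)$ samples.

*Remark.* The rate in (2) is, up to logarithms, the minimax rate for PCA over $\ell_1$ balls [22], so a width assumption alone cannot give more. For a generative prior, the output can serve as the initial vector that PRFM requires.

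The algorithm begins with a computation that involves no data. Set $q=2D$. For each word $\alpha$ over $\{1,\dots,n\}$ of length $|\alpha|\le q$, introduce a variable $X_\alpha\in\mathcal X$ that does not depend on the order of the letters. Solve
$$\min\ \|R\|_F\quad\text{s.t.}\quad R=(\operatorname{Tr}X_\alpha)_{|\alpha|=q},\quad (X_{\alpha\beta})_{|\alpha|,|\beta|\le D}\succeq0,\quad \operatorname{Tr}X_\emptyset=1,\quad\sum_{i}\pi(X_i)_i=1.\tag{3}$$
One may think of $X_\alpha$ as the moment $\mathbb E[x^\alpha X]$ of a random pair satisfying $\langle x,\pi(X)\rangle=1$. The optimal tensor $R$ defines
$$\Phi(Y_1,\dots,Y_q)=\frac{\langle R,(Y_1\otimes\cdots\otimes Y_q)R\rangle}{\|R\|_F^2}.\tag{4}$$
This is a symmetric $q$-linear form on matrices, and its coefficient tensor has $\|\Phi\|_F=1$.

> **Algorithm 1: Moment Probe Method**
>
> Split the data into thirds. The first gives $\hat B$ and the second gives $\hat S$. Cut the last into $2^r(q+4)$ equal batches, each giving an estimate of $S_1=S$. Define
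> $$\operatorname{Reg}(y)\in\arg\max\{\langle y,x\rangle:x\in\sqrt{r\Lambda}\,\mathcal C,\ x^\top\hat Bx\le1\}.$$
> For $t=1,\dots,r$, take fresh estimates $Y_1,\dots,Y_{q+4}$ of $S_t$ and do the following.
>
> 1. For $0\le j<q$, insert $Y_1,\dots,Y_j$ into $\Phi$. Contract all but one of the remaining arguments with an independent standard Gaussian tensor. Symmetrize the resulting matrix to get $N_j$.
> 2. Sort the eigenvectors of $N_j$ by decreasing modulus of the eigenvalue. For each $\ell\ge0$, compress $Y_q$ to the span of those numbered in $[2^\ell,2^{\ell+1})$, and record a unit eigenvector of largest eigenvalue modulus. Let $u$ be the recorded vector that maximizes $|u^\top Y_{q+1}u|$.
> 3. Set $p=\operatorname{Reg}(Y_{q+2}u)$ and $p'=\operatorname{Reg}(Y_{q+3}p)$. Choose $z\in\{p+p',p-p'\}$ to maximize $|z^\top Y_{q+4}z|$, and put $z_t=z/\|z\|$.
> 4. Define $S_{t+1}=(z_t^\top S_tz_t)S_t-S_tz_tz_t^\top S_t$. To estimate it, take two fresh estimates $Y,Y'$ of $S_t$ and symmetrize $(z_t^\top Yz_t)Y'-Yz_tz_t^\top Y'$.
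>
> **Output:** $\hat V=\operatorname{span}\{\operatorname{Reg}(\hat Sz_t):t\le r\}$.

We now turn to generative priors. Let $G$ be an $L$-Lipschitz map from a ball of radius $r_0$ in $\mathbb R^{k_0}$ to the unit sphere, and let $K$ be its range. We may draw samples $G(z)$ from some latent distribution. As in [16, 17], we may also call the projection $\mathcal P_G$ onto $K$. The next two results are proved in Appendix C.

**Corollary 3.2.** *Suppose that each $v_i$ is marginally distributed as $G(z)$. Then Theorem 3.1 holds for an algorithm that is not given $(\mathcal X,\pi)$. It uses $\operatorname{poly}(m)\,n^{O(D)}$ operations, samples from $G$ and calls to $\mathcal P_G$.*

For a model without a good relaxation, the relevant parameter is the **coherence**
$$\nu_D=\min_{\mu}\Big(\mathbb E_{u,u'\sim\mu}\langle u,u'\rangle^{2D}\Big)^{1/(2D)},$$
where $\mu$ ranges over probability measures on $K$ and $u,u'$ are independent. Welch's bound [24] gives $\nu_D\ge n^{-1/2}$. Put $k_G=k_0\log(2+Lr_0m)$.

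**Theorem 3.3.** *Let $G$ be arbitrary. Let $B=I$ and $A=I+\beta vv^\top$, with $\Lambda^{-1}\le\beta\le\Lambda$.*

*(i) Suppose that $v$ is distributed as $G(z)$, that Assumption 2.2 holds, and that*
$$m\ge CD^2\big(\nu_D^{-2}+k_G\nu_D^{-1}\big)\log^3n.$$
*Using $\operatorname{poly}(m)\,n^{O(D)}$ operations and samples from $G$, and four calls to $\mathcal P_G$, one can find $\hat v$ with $\min_\pm\|\hat v\pm v\|\le C\sqrt{k_G/m}$ with probability at least $0.9$.*

*(ii) There is a distribution of $v$ on $K$ with the following property. Let $\mathbb P$ be the law of $m$ samples from $\mathcal N(0,A)$, averaged over $v$, and let $\mathbb Q$ be the law of $m$ samples from $\mathcal N(0,I)$. If $\beta\nu_D<1$, every polynomial $f$ of degree at most $2D$ satisfies*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\big((1-\beta^2\nu_D^2)^{-m/2}-1\big)\operatorname{Var}_{\mathbb Q}f .$$

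*Remark.* For fixed $D$, and up to logarithms, every generative model falls into one of two cases. If $\nu_D\ge1/k_G$, then $k_G^2$ samples suffice. Otherwise $\nu_D^{-2}$ samples suffice, while for a least favorable signal distribution, polynomials of degree $2D$ cannot even detect the spike from $o(\nu_D^{-2})$ samples. Part (ii) concerns a restricted class of tests and does not by itself exclude all efficient algorithms (cf. [19]).

*Remark.* The exponent $2$ in (1) is the planted clique barrier of sparse PCA [5, 11]. Part (ii) also exhibits it. For $s$-sparse vectors with $n=s^2$, the set $\{\|x\|\le1,\|x\|_1\le\sqrt s\}$ has $M=O(n)$ and $k=O(s\log n)$. The intersection of two random supports has bounded moments, so $\nu_D=O_D(1/s)$.

## 4 Conclusion and Future Work

For spiked GEPs, the absence of an initial vector costs essentially at most a squaring of the sample size, for every prior with a small semidefinite relaxation. For general generative models and one spike, any larger cost is accounted for by the coherence of the range.

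The results are theoretical, and the polynomial running times are large. The proof needs $A-\lambda_0B$ to have bounded rank, and we do not know whether the same law holds for arbitrary pairs with an eigengap. It is also open whether $k^2\operatorname{polylog}(nM)$ samples suffice in polynomial time.

## Appendix A: Instances of Spiked GEPs

Let $(\xi_i,\xi_i')$, $i\le b$, be i.i.d. pairs of vectors with bounded subgaussian norms, and let $k(\mathcal U),k(\mathcal U')\le d$ with $d\ge1$. The chaining bound for averages of squares [9, Theorem 5.5], together with polarization and the majorizing measure theorem, gives
$$\Big\|\sup_{x\in\mathcal U,x'\in\mathcal U'}\Big|\frac1b\sum_i\langle\xi_i,x\rangle\langle\xi_i',x'\rangle-\mathbb E\langle\xi_1,x\rangle\langle\xi_1',x'\rangle\Big|\Big\|_{L^2}=O\Big(\sqrt{\frac db}+\frac db\Big).$$
This yields condition (b). Condition (a) follows from $\operatorname{Var}(\xi^\top X\xi)\le2\|\Sigma\|^2\|X\|_F^2$ for $\xi\sim\mathcal N(0,\Sigma)$. Hence Assumption 2.2 holds, for a suitable $\Lambda$, in the following Gaussian models.

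- **PCA.** Here $A$ is a spiked covariance matrix, $B=I$ and $\lambda_0=1$. More generally, $B$ may be an unknown background covariance with its own samples.
- **CCA.** Here $A$ and $B$ are the off-diagonal and diagonal blocks of a joint covariance matrix, and $\lambda_0=0$. Each canonical pair $(u,u')$ contributes two spikes, proportional to $(u,\pm u')$.
- **FDA.** An observation is one sample from each of a bounded number of classes with common covariance $B$, and $\lambda_0=0$. Estimate the between-class matrix $A$ by symmetrized products of the centered class means of two half-batches. Conditions (a) and (b) pass to these products as in Lemma B.5.
- **Phase retrieval.** Let $y_i=\langle g_i,v\rangle^2$ with $g_i\sim\mathcal N(0,I)$. Then $b^{-1}\sum_i\min(y_i,1)(g_ig_i^\top-I)$ has mean $S=\beta vv^\top$ for an absolute constant $\beta>0$, and $B=I$.

## Appendix B: Proof of Theorem 3.1

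A **pseudo-moment tensor** is a symmetric tensor of order $q=2D$ whose $n^D\times n^D$ flattening is positive semidefinite. A nonzero pseudo-moment tensor $R$ **dominates** a vector $v$ if
$$\langle R,T\rangle\ge\|R\|_F^2\,T[v]\quad\text{for every pseudo-moment tensor }T.\tag{5}$$

Call an event *likely* if, given the earlier steps, it has probability at least $1-\eta$. We fix $\eta=\eta(r)$ so small that the $O(r)$ likely events below hold together with probability at least $0.95$. By Markov's inequality, a variable with second moment at most $a^2$ is likely at most $Ca$.

### B.1 Auxiliary Lemmas for Theorem 3.1

**Lemma B.1.** *Under Assumption 2.3, program (3) attains its minimum. The optimal $R$ dominates every $v\in\mathcal C$, and*
$$\|R\|_F^{1/D}\ge\frac1{784\,kM^{4/D}}.$$

*Proof.* **Step 1: bounds on the lower moments.** Consider a family that satisfies all the constraints of (3) except possibly the last. Put
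$$t_j=\sum_{|\alpha|=j}(\operatorname{Tr}X_\alpha)^2,\qquad s_j=\sum_{|\alpha|=j}\|X_\alpha\|_F^2 .$$
We claim that for every $\theta>0$,
$$t_q\le\theta^{2q}\quad\Longrightarrow\quad t_j\le\theta^{2j}\ \text{ and }\ s_j\le M^2\theta^{2j}\quad\text{for all }j\le q.\tag{6}$$

The blocks of a positive semidefinite matrix satisfy $\|H_{ab}\|_F^2\le\|H_{aa}\|_F\|H_{bb}\|_F$. Both $(X_{\alpha\beta})$ and $(\operatorname{Tr}X_{\alpha\beta})$ are positive semidefinite. Grouping words by length gives
$$t_{a+b}^2\le t_{2a}t_{2b},\qquad s_{a+b}^2\le s_{2a}s_{2b}\qquad(a,b\le D).\tag{7}$$
By (7) and the AM–GM inequality, the sequence $t_{2a}\theta^{-4a}$ is convex in $a$. It is at most $1$ at $a=0$ and $a=D$, hence throughout.

Next, split $(X_{\alpha\beta})_{|\alpha|=|\beta|=a}$ into $M^2$ blocks according to the matrix indices. The diagonal blocks are positive semidefinite and sum to $(\operatorname{Tr}X_{\alpha\beta})$. So every block has squared norm at most $t_{2a}$, and $s_{2a}\le M^2t_{2a}$. This proves (6) for even $j$, and (7) gives the odd case. In particular, the sublevel sets of (3) are compact.

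**Step 2: domination.** Let $v=\pi(X)\in\mathcal C$, where $X\in\mathcal X$ is positive semidefinite with trace one. Let $T$ be a pseudo-moment tensor with $T[v]>0$. Write $e_\alpha$ for the tensor product of the basis vectors named by $\alpha$, and set
$$X_\alpha=\frac{\langle T,e_\alpha\otimes v^{\otimes(q-|\alpha|)}\rangle}{T[v]}\,X .$$
The matrix $(X_{\alpha\beta})$ is the tensor product of $X$ with a Gram matrix, namely that of the vectors $e_\alpha\otimes v^{\otimes(D-|\alpha|)}$ under the flattening of $T/T[v]$. Both normalizations in (3) hold. So this family is feasible, with objective tensor $T/T[v]$.

Thus (3) is feasible and attains its minimum. The optimal $R$ is a pseudo-moment tensor, and it is the point of least norm in a convex set containing $T/T[v]$. This gives (5). If $T[v]=0$, then (5) holds because both flattenings are positive semidefinite.

**Step 3: rescaling.** Put $\theta=M^{-2/D}/4$, and take any $\kappa>0$ with $\kappa^q\|R\|_F\le\theta^q$. We will show that $\kappa\le7\sqrt k$. This implies $\|R\|_F\ge(\theta/(7\sqrt k))^q$, which is the stated bound.

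Replace the optimal $X_\alpha$ by $\kappa^{|\alpha|}X_\alpha$. Then (6) applies, and $\sum_i\pi(X_i)_i=\kappa$. Define a linear map $\mathcal E$ from formal power series in $x\in\mathbb R^n$ to $\mathcal X$ by $\mathcal E(x^\alpha)=X_\alpha$ for $|\alpha|\le q$, and by zero on higher monomials. For $y\in\mathbb R^n$ and $t\ge0$, define the symmetric block matrix
$$H(y,t)=\Big(\mathcal E\big(x^\alpha x^\beta e^{\langle x,y\rangle-t\|x\|^2/2}\big)\Big)_{|\alpha|,|\beta|\le q}.$$
Its entries are polynomials in $(y,t)$, and $\partial_tH+\frac12\Delta_yH=0$.

The part of $H(0,0)$ with $|\alpha|,|\beta|\le D$ is positive semidefinite. Every other nonzero block has $D<|\alpha|+|\beta|\le q$. The norm of the negative part $H_-$ is the distance to the positive semidefinite cone, so (6) gives
$$\|H(0,0)_-\|_F^2\le\sum_{j=D+1}^q(j+1)s_j\le M^2\sum_{j>D}2^j\theta^{2j}\le\frac1{56M^2}.\tag{8}$$

**Step 4: the negative part stays small.** Let $J_i$ send the block indexed by $\beta$ to the block indexed by $\beta i$ if $|\beta|<q$, and to zero otherwise. Differentiating in $y_i$ multiplies the series by $x_i$, so $\partial_iH=HJ_i$. The $J_i$ are partial isometries with orthogonal ranges, and $\partial_iH$ is symmetric. Therefore
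$$\sum_i(\partial_iH)^2=H\Big(\sum_iJ_iJ_i^\top\Big)H\preceq H^2.\tag{9}$$

Let $\varphi(e)=(e_-)^4$ and $\Psi(H)=\operatorname{Tr}\varphi(H)$. Work in an eigenbasis of $H$, with eigenvalues $e_a$. The standard formula for the Hessian of a trace function gives, for symmetric $Z$,
$$\nabla^2\Psi(H)[Z,Z]=\sum_{a,b}\frac{\varphi'(e_a)-\varphi'(e_b)}{e_a-e_b}Z_{ab}^2\le24\sum_a(e_a)_-^2\,(Z^2)_{aa}.$$
Here the quotient means $\varphi''(e_a)$ when $e_a=e_b$, and it is always at most $12\big((e_a)_-^2+(e_b)_-^2\big)$. By (9),
$$\sum_i\nabla^2\Psi(H)[\partial_iH,\partial_iH]\le24\Psi(H).$$

For a standard Brownian motion $W_t$, the process $H(W_t,t)$ is a martingale with all moments finite. Itô's formula gives $\frac d{dt}\mathbb E\Psi\le12\,\mathbb E\Psi$. With $g=W_1$, it follows that
$$\mathbb E\Psi(H(g,1))\le e^{12}\|H(0,0)_-\|_F^4.\tag{10}$$

**Step 5: comparison with the width.** Let $X(g)=\mathcal E(e^{\langle x,g\rangle-\|x\|^2/2})\in\mathcal X$, and put $\xi=\|X(g)_-\|$. Since $X(g)$ is a principal block of $H(g,1)$, (8) and (10) give $\|\xi\|_{L^2}\le e^3/(\sqrt{56}\,M)$.

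Write $h(g)=\sup_{v\in\mathcal C}\langle g,v\rangle$. The matrices $X(g)+\xi I$ and $I$ are positive semidefinite elements of $\mathcal X$, and $\mathcal C=-\mathcal C$. Hence
$$\langle g,\pi(X(g))\rangle\le h(g)\big(\operatorname{Tr}X(g)+2M\xi\big).\tag{11}$$
Comparing coefficients in the Gaussian moment generating function gives
$$\mathbb E[g_iX(g)]=X_i,\qquad\mathbb E(\operatorname{Tr}X(g))^2=\sum_{j\le q}\frac{t_j}{j!}\le e^{1/16}.$$
Take expectations in (11) and apply Cauchy–Schwarz, using $\mathbb Eh^2=k$. We obtain
$$\kappa\le\sqrt k\,\big(e^{1/32}+2e^3/\sqrt{56}\big)\le7\sqrt k.\qquad\blacksquare$$

**Lemma B.2.** *Suppose that $R$ dominates $v$ and $v'$, and that $\|R\|_F\ge\nu^D$. Then the form (4) satisfies $\Phi(S,\dots,S)\ge(\nu\,v^\top Sv')^q$ for every symmetric $S$.*

*Proof.* Both $S^{\otimes q}R$ and $(Sv)^{\otimes q}$ are pseudo-moment tensors. Applying (5) twice gives
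$$\langle R,S^{\otimes q}R\rangle\ge\|R\|_F^2\,R[Sv]\ge\|R\|_F^4\,(v^\top Sv')^q.\qquad\blacksquare$$

The next lemma passes from detection to a direction with nontrivial correlation.

**Lemma B.3.** *Let $S$ be symmetric with rank at most $r$ and $\|S\|\le C$. Suppose that $\Phi(S,\dots,S)\ge\nu^q$. Let $Y_1,\dots,Y_{q+1}$ be independent $\sigma$-estimates of $S$, where $\sigma\le c\,\nu q^{-1/2}\log^{-3/2}n$ with $c$ small enough. Then Steps 1 and 2 of Algorithm 1 likely return a unit vector $u$ with*
$$|u^\top Su|\ge c\,\nu/\log n .$$

*Proof.* Let $\Phi_i$ be $\Phi$ with $i$ arguments set to $S$, and put $a_i=\|\Phi_i\|_F$. Since $a_0=1$ and $a_q\ge\nu^q$, the maximum of $a_i\nu^{-i}$ is attained at some index $j+1\ge1$. Thus $a_{j+1}>0$ and
$$a_i\le a_{j+1}\nu^{\,i-j-1}\qquad(0\le i\le q).$$

Let $Z=\Phi(Y_1,\dots,Y_j,\cdot)$, and expand each $Y_l=S+E_l$. Terms with different sets of noise factors are uncorrelated. By (a), inserting a noise factor multiplies the expected squared norm by at most $\sigma^2$. Hence
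$$\mathbb E\|Z\|_F^2\le\sum_{i=0}^j\binom ji\sigma^{2i}a_{j-i}^2\le\frac{a_{j+1}^2}{\nu^2}\Big(1+\frac{\sigma^2}{\nu^2}\Big)^j,$$
$$\mathbb E\|Z(S,\cdot)-\Phi_{j+1}\|_F^2\le\sum_{i=1}^j\binom ji\sigma^{2i}a_{j+1-i}^2\le a_{j+1}^2\Big[\Big(1+\frac{\sigma^2}{\nu^2}\Big)^j-1\Big].$$
As $q\sigma^2/\nu^2$ is small, it is likely that $\|Z(S,\cdot)\|_F\ge a_{j+1}/2$ and $\|Z\|_F\le Ca_{j+1}/\nu$.

Given $Z$, the variable $\langle N_j,S\rangle$ is a centered Gaussian with variance $\|Z(S,\cdot)\|_F^2$, and $\mathbb E\|N_j\|_F^2\le\|Z\|_F^2$. So it is likely that
$$|\langle N_j,S\rangle|\ge c\nu\|N_j\|_F>0 .$$

Let $P_\ell$ project onto the eigenvectors of $N_j$ numbered in $[2^\ell,2^{\ell+1})$. Their eigenvalues have modulus at most $2^{-\ell/2}\|N_j\|_F$. Since $S$ has rank at most $r$,
$$|\langle N_j,S\rangle|\le r\|N_j\|_F\sum_{\ell\le\log_2n}2^{-\ell/2}\|P_\ell SP_\ell\|.$$
Therefore some $\ell$ satisfies
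$$\|P_\ell SP_\ell\|\ge c\,\nu\,2^{\ell/2}/\log n.\tag{12}$$

Because $\|S\|\le C$, (12) forces $2^\ell\le\sigma^{-2}$. The unit ball of the range of $P_\ell$ has squared width at most $2^\ell$, and $Y_q$ is independent of $N_j$. By (b), it is likely that $\|P_\ell E_qP_\ell\|\le C\sigma2^{\ell/2}\le\frac14\|P_\ell SP_\ell\|$. The vector $\tilde u$ recorded for $(j,\ell)$ then satisfies
$$|\tilde u^\top S\tilde u|\ge\tfrac12\|P_\ell SP_\ell\|\ge c\nu/\log n.$$

Finally, there are $O(q\log n)$ recorded vectors. By (a), it is likely that $Y_{q+1}$ estimates all their quadratic forms to within $C\sigma\sqrt{q\log n}$. This is a small fraction of $c\nu/\log n$, so the selected vector satisfies the claim. $\blacksquare$

**Lemma B.4.** *Put $\mathcal C'=\sqrt{r\Lambda}\,\mathcal C$, and suppose that $\epsilon=\sup_{x\in\mathcal C'}|x^\top(\hat B-B)x|\le1$. Let $y=Bw+e$ with $0\ne w\in V$, and put $\Delta=\sup_{x\in\mathcal C'}|\langle e,x\rangle|/\|w\|_B$. Then*
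$$\big\|\operatorname{Reg}(y)-w/\|w\|_B\big\|_B^2\le3\epsilon+4\Delta.$$

*Proof.* Write $x^*=w/\|w\|_B=\sum_i\gamma_iv_i$. By $B$-orthogonality, $\sum_i\gamma_i^2\le\Lambda$, so $x^*\in\mathcal C'$. Thus $(1-\epsilon)x^*$ is feasible for $\operatorname{Reg}$. The optimality of $\hat x=\operatorname{Reg}(y)$ gives $\hat x^\top Bx^*\ge1-\epsilon-2\Delta$, and its feasibility gives $\|\hat x\|_B^2\le1+\epsilon$. Expanding the square proves the claim. $\blacksquare$

**Lemma B.5.** *Let $S$ be symmetric of rank $s\le r$, with nonzero eigenvalues of modulus in $[c,C]$. Let $z$ be a unit vector with $|z^\top Sz|\ge c$, and put $S'=(z^\top Sz)S-Szz^\top S$.*

*Then $S'$ has rank $s-1$ and range $\operatorname{range}(S)\cap z^\perp$. Its nonzero eigenvalues have modulus in $[c,C]$, with new constants. For $\sigma\le1$, Step 4 of Algorithm 1 turns two independent $\sigma$-estimates of $S$ into a $C\sigma$-estimate of $S'$.*

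*Proof.* Since $S'z=0$, the range of $S'$ lies in $\operatorname{range}(S)\cap z^\perp$, which has dimension $s-1$. The matrix $S'/(z^\top Sz)$ differs from $S$ by rank one. By Weyl's inequality, its $(s-1)$-th singular value is at least the $s$-th singular value of $S$. This proves the deterministic claims.

The new estimate is unbiased by independence. To check (a), we may take $X$ symmetric. Its inner product with the estimate is
$$(z^\top Yz)\langle X,Y'\rangle-(Yz)^\top X(Y'z).$$
The vectors $Yz$ and $Y'z$ are independent, with bounded means and covariances at most $\sigma^2I$. Also $|\langle X,S\rangle|\le C\|X\|_F$, because the rank is bounded. So both terms have variance at most $C\sigma^2\|X\|_F^2$.

For (b), the bilinear form of the estimate is a linear combination of four products. Each product has one factor from $Y$ and one from $Y'$, with arguments in $\mathcal U$, $\mathcal U'$ or $\{z\}$. The two factors have bounded means. Their uniform deviations $e,e'$ are independent, with second moments at most $\sigma^2d\le1$. The product deviates from its mean by at most $C(e+e')+ee'$, whose second moment is at most $C\sigma^2d$. $\blacksquare$

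### B.2 Complete Proof of Theorem 3.1

The theorem follows from Lemma B.1 and the next proposition, applied with $\nu=(784kM^{4/D})^{-1}$. Program (3) and all the tensors in Algorithm 1 have size $\operatorname{poly}(M)\,n^{O(D)}$, which gives the running time.

**Proposition B.6.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\mathcal C$ be any compact symmetric convex subset of the unit ball that contains $v_1,\dots,v_r$ and has $k(\mathcal C)\le k$. Suppose that $R$ dominates each $v_i$, and that $\|R\|_F\ge\nu^D$ with $0<\nu\le1$. If*
$$m\ge CD^2(\nu^{-2}+k\nu^{-1})\log^3n,\tag{13}$$
*then the error bounds of Theorem 3.1 hold with probability at least $0.95$.*

*Proof.* Each batch gives a $\sigma$-estimate of $S$ with $\sigma=C\sqrt{q/m}$. By (b), it is likely that the quantity $\epsilon$ of Lemma B.4 is at most $C\sqrt{k/m}$. Fix a small constant $\delta>0$. The constants in the invariant below do not depend on $\delta$, and the constant in (13) is chosen last.

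We show by induction that the following holds at the start of round $t$:

> $S_t$ has rank $r-t+1$, its range lies in $BV$, its nonzero eigenvalues have modulus in $[c,C]$, and $S_tz_i=0$ for $i<t$. Any $2^{t-1}$ fresh batches give a $C\sigma$-estimate of $S_t$.

For $t=1$ this follows from the assumptions. Suppose that it holds for $t$, and put $V_t=B^{-1}\operatorname{range}(S_t)\subseteq V$.

*A weak direction.* Let $U=[v_1,\dots,v_r]$. We can write $S_t=BUQU^\top B$ with $\|Q\|\ge c$. The matrix $U^\top BU$ is diagonal with entries at least $\Lambda^{-1}$, so $|v_i^\top S_tv_j|\ge c$ for some $i,j$. Lemma B.2 gives $\Phi(S_t,\dots,S_t)\ge(c\nu)^q$. By (13), Lemma B.3 applies, and it is likely that
$$\|S_tu\|^2\ge c\,|u^\top S_tu|\ge c\,\nu/\log n .$$

*A strong direction.* Apply Lemma B.4 with $w=B^{-1}S_tu$. By (b), it is likely that $\Delta\le C\sigma\sqrt{k\log n/\nu}$, which (13) makes as small a constant as we wish. So $p$ is within $\delta$ of a vector $p^*\in V_t$ with $\|p^*\|_B=1$.

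We have $Bp^*\in\operatorname{range}(S_t)$ and $\langle p^*,Bp^*\rangle=1$. Hence the projection of $p^*$ onto that range has norm at least $\Lambda^{-1/2}$. For small $\delta$, this gives $\|S_tp\|\ge c$.

Apply Lemma B.4 again, with $w'=B^{-1}S_tp\in V_t$. It is likely that $p'$ is within $\delta$ of $w'/\|w'\|_B$. Then
$$p^\top S_tp'\ge\|w'\|_B-C\delta\ge c.$$
By polarization, one of $z=p\pm p'$ has $|z^\top S_tz|\ge c$. The estimate $Y_{q+4}$ likely evaluates both forms to within $C\sigma$. Consequently $|z_t^\top S_tz_t|\ge c$, and $z_t$ is within $C\delta$ of some $z_t^*\in V_t$. Lemma B.5 completes the induction. The rounds use $(2^r-1)(q+4)$ batches in total.

*The subspace.* For $i<t$ we have $z_i^\top Bz_t^*=0$, because $Bz_t^*\in\operatorname{range}(S_t)$. So the $B$-Gram matrix of $z_1^*,\dots,z_r^*$ is within $C\delta$ of a diagonal matrix with entries in $[\Lambda^{-1},\Lambda]$. These vectors therefore form a basis of $V$ with singular values in $[c,C]$.

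The map $B^{-1}S$ takes values in $V$, and on $V$ it is bounded with a bounded inverse. For small $\delta$, the vectors $w_t=B^{-1}Sz_t$ thus form another such basis, and so do $x_t^*=w_t/\|w_t\|_B$. The estimate $\hat S$ is independent of the $z_t$. By Lemma B.4 and (b), it is likely that
$$\|\hat x_t-x_t^*\|\le C(k/m)^{1/4}\quad\text{for all }t,\qquad\text{where }\hat x_t=\operatorname{Reg}(\hat Sz_t).$$
This proves (2).

*The eigenvectors.* Let $\hat X$ and $X^*$ have columns $\hat x_t$ and $x_t^*$. The columns of $\hat X$ lie in $\mathcal C'$. By (b), it is likely that the $r\times r$ pair $(\hat X^\top\hat S\hat X,\hat X^\top\hat B\hat X)$ is within $C(k/m)^{1/4}$ of $(X^{*\top}SX^*,X^{*\top}BX^*)$.

The latter pair has eigenvalues $\lambda_i-\lambda_0$, and its eigenvectors are the coordinates of the $v_i$ in the basis $X^*$. Its second matrix has eigenvalues in $[c,C]$. After whitening, the Davis–Kahan theorem shows that each eigenvector with a gap of $\Lambda^{-1}$ moves by at most $C(k/m)^{1/4}$. Multiplying by $\hat X$ and normalizing gives the estimate of $v_i$. $\blacksquare$

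## Appendix C: Proofs of Corollary 3.2 and Theorem 3.3

### C.1 An Auxiliary Lemma

We learn $R$ from independent samples $u_1,\dots,u_N$ of the generator. For a unit vector $u$, let $\mathcal T(u)$ be either the cone of all pseudo-moment tensors (the *full* version) or the ray spanned by $u^{\otimes q}$ (the *ray* version). Let $R_N$ be the point of least norm in
$$\Big\{\sum_{i=1}^NT_i:\ T_i\in\mathcal T(u_i),\ \sum_{i=1}^NT_i[u_i]=1\Big\}.$$
This set is convex and excludes zero. It is closed, because each $T_i$ is bounded by the sum in the semidefinite order. So $R_N$ is unique and nonzero, and a semidefinite program computes it. The next proof is the exchangeability argument of [6].

**Lemma C.1.** *Let $v$ be a further independent sample. With probability at least $1-(n^q+1)/(N+1)$, we have $\langle R_N,T\rangle\ge\|R_N\|_F^2\,T[v]$ for all $T\in\mathcal T(v)$.*

*Proof.* Put $u_{N+1}=v$, and write $(R_{N+1},1)=\sum_i(T_i,T_i[u_i])$. By Carathéodory's theorem for cones, there is such a representation with at most $n^q+1$ nonzero terms. So at most $n^q+1$ samples have the property that deleting them changes the minimizer. By exchangeability, $R_N=R_{N+1}$ with the stated probability. The inequality is then the optimality condition for $R_{N+1}$, as in Step 2 of Lemma B.1. $\blacksquare$

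### C.2 Complete Proof of Corollary 3.2

Use the full version with $N=20r(n^q+1)$. By Lemma C.1, $R_N$ dominates all the $v_i$ with probability at least $0.95$.

Let $R$ be the tensor that Lemma B.1 provides for the unknown relaxation. It dominates every $u_i$, so
$$\langle R,R_N\rangle\ge\|R\|_F^2\sum_iT_i[u_i]=\|R\|_F^2 .$$
Hence $\|R_N\|_F\ge\|R\|_F$. Now apply Proposition B.6 with $R_N$ and the set $\operatorname{conv}(\pm K)$, whose squared width is at most $k$.

It remains to compute $\operatorname{Reg}$. Since $K$ lies on the sphere, two calls to $\mathcal P_G$ maximize a linear function over $\operatorname{conv}(\pm K)$. Bisect on the value $a$, and apply the Frank–Wolfe method to the smooth convex function
$$(x^\top\hat Bx-1)_+^2+(a-\langle y,x\rangle)_+^2 .$$
By (a), the norms of $\hat B$ and $y$ are likely polynomial in $n$. So polynomially many calls solve the program to within $1/m$ in both the constraint and the objective. Every application of Lemma B.4 has $\|w\|_B\ge m^{-1/2}$, by (13). The inexactness therefore adds only $O(m^{-1/2})$ to the bound of that lemma, and the proof is unaffected. $\blacksquare$

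### C.3 Complete Proof of Theorem 3.3

**Part (i).** Use the ray version with $N=20(n^q+1)$. Then $R_N=\mathbb E_\mu u^{\otimes q}$ for a probability measure $\mu$ on the samples, so
$$\|R_N\|_F^2=\mathbb E_{u,u'\sim\mu}\langle u,u'\rangle^q\ge\nu_D^q.$$
By Lemma C.1, $R_N[v]\ge\|R_N\|_F^2$ with probability at least $0.95$. On this event, $S=\beta vv^\top$ satisfies
$$\Phi(S,\dots,S)=\beta^qR_N[v]^2/\|R_N\|_F^2\ge(\beta\nu_D)^q .$$
Apply Lemma B.3 to a third of the data. It likely gives a unit vector $u$ with $\langle u,v\rangle^2\ge c\nu_D/\log n$.

Form $Y=S+E$ from another third, and let $\hat v$ maximize $\langle Yu,x\rangle$ over $x\in\pm K$. This takes two calls to $\mathcal P_G$. Choose the sign of $v$ so that $\langle u,v\rangle>0$. Optimality gives
$$\tfrac12\beta\langle u,v\rangle\|\hat v-v\|^2\le\langle Eu,\hat v-v\rangle.$$

Consider the set
$$\mathcal U=\Big\{\frac{x-v}{\max(\|x-v\|,m^{-1/2})}:x\in\pm K\Big\}.$$
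It lies in the unit ball and is a union of two $L\sqrt m$-Lipschitz images of the latent ball. Dudley's entropy bound and Gaussian concentration give $k(\mathcal U)\le Ck_G$. By (b), it is likely that
$$\|\hat v-v\|\le\frac{C\sqrt{k_G/m}}{\langle u,v\rangle}.$$
The sample bound makes the right side at most $1$, so $\langle\hat v,v\rangle\ge1/2$. Repeat the step on the last third of the data, with $\hat v$ in place of $u$. The error is then at most $C\sqrt{k_G/m}$.

**Part (ii).** The calculation follows [3, 14]. Draw $v$ from a measure attaining $\nu_D$, which exists by compactness. Under $\mathbb P$, the data matrix is $\sqrt\beta\,\gamma v^\top+Z$, where $\gamma\in\mathbb R^m$ and $Z$ are independent and standard Gaussian.

For a signal $X$ in standard Gaussian noise, the projection of the likelihood ratio onto polynomials of degree at most $2D$ has squared norm $\sum_{j\le2D}\mathbb E\langle X,X'\rangle^j/j!$, where $X'$ is an independent copy of $X$ [14, Theorem 2.6]. In our case the odd terms vanish by the symmetry of $\gamma$. For even $j\le2D$, Jensen's inequality gives $\mathbb E\langle v,v'\rangle^j\le\nu_D^j$. The squared norm is therefore
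$$\sum_{j\le2D}\frac{\beta^j}{j!}\,\mathbb E\langle\gamma,\gamma'\rangle^j\,\mathbb E\langle v,v'\rangle^j\le\mathbb E\,e^{\beta\nu_D\langle\gamma,\gamma'\rangle}=(1-\beta^2\nu_D^2)^{-m/2}.$$
Subtracting the constant term and applying Cauchy–Schwarz to $f-\mathbb E_{\mathbb Q}f$ proves the claim. $\blacksquare$
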